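# Faces of the Theta Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** The facets of the theta body TH(G) of a graph are known to come from non-negativity and clique constraints. We prove that every face of codimension two is the intersection of two facets, and that this description goes no further: a graph on thirteen nodes has a face of codimension three lying in no facet. For every k ≥ 3, each orthogonality constraint given by algebraic vectors in ℝᵏ and a generic handle extends, on a larger graph, to one defining a maximal face of codimension k. Finally, up to affine isomorphism, the faces of theta bodies are exactly the compact spectrahedral shadows.

## 1. The Theta Body and Its Faces

Graphs are finite and simple, and need not be connected. For a graph $G=(V,E)$ we put $n=|V|$, denote the complement by $\bar G$, and write $x(A)=\sum_{i\in A}x_i$.

The incidence vectors of independent sets satisfy

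$$x_i\ge 0\qquad\text{for all } i\in V, \tag{1.1}$$

$$x(K)\le 1\qquad\text{for all cliques } K. \tag{1.2}$$

A larger family of valid inequalities comes from geometry. An *orthonormal representation* of $G$ assigns unit vectors $u_i$ to the nodes so that distinct non-adjacent nodes receive orthogonal vectors (Lovász [9]). With a further unit vector $c$, the *handle*, it gives the *orthogonality constraint*

$$\sum_{i\in V}(c^Tu_i)^2x_i\le 1. \tag{1.3}$$

The *theta body* $\mathrm{TH}(G)$ is the solution set of (1.1) and all the constraints (1.3). Grötschel, Lovász, and Schrijver [6] introduced it and showed that it is a polytope exactly when $G$ is perfect. Their proof rests on the following result [6, Theorem (3.7)].

**(1.4) Theorem.** *Every facet of $\mathrm{TH}(G)$ is defined by a constraint (1.1) or (1.2).*

We ask how far this theorem extends to other faces. A *face* is a non-empty convex subset $F$ of $\mathrm{TH}(G)$ that contains every segment of $\mathrm{TH}(G)$ having an inner point in $F$. Its *codimension* is $n-\dim F$. It is *exposed* if it is defined by one valid inequality, and *maximal* if it is proper and lies in no other proper face. The maximal faces cover the boundary, so they take over the role that facets have for a polytope.

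Theorem (1.4) has been carried over to variants of the theta body by de Carli Silva and Tunçel [3], and to non-commutative graphs by Stahlke [12]. At the opposite end, the points with a full-dimensional normal cone are the incidence vectors of independent sets; see Shepherd [11] and [2]. The faces of the related set of correlation matrices were studied by Laurent and Poljak [7]. We know of no earlier determination of the possible codimensions of maximal faces of theta bodies, or of the possible shapes of their faces.

We first show that Theorem (1.4) can be improved by one dimension. The face in question is not assumed to be exposed.

**(1.5) Theorem.** *Every face of $\mathrm{TH}(G)$ of codimension two is the intersection of two facets.*

The next step fails. Our example uses the thirteen lines in $\mathbb R^3$ spanned by non-zero vectors with entries $0,\pm1$, known in quantum theory from the work of Yu and Oh [14].

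**(1.6) Theorem.** *Let $G$ be the graph on these thirteen lines in which two lines are adjacent unless they are orthogonal. Let $u_i$ be a unit vector on line $i$, and let $c=\frac17(6,3,2)$. Then (1.3) defines a maximal face of $\mathrm{TH}(G)$ of dimension ten.*

This is an instance of a general phenomenon. If the vectors with non-zero coefficient in (1.3) span a space of dimension $k$, then any face defined by (1.3) has codimension at least $k$. Our main result says that for $k\ge3$, algebraic vectors, and a generic handle, this bound can always be attained by adding nodes.

**(1.7) Theorem.** *Let $k\ge3$, and let $\mathbb K\subset\mathbb R$ be a finite extension of $\mathbb Q$. Let $G_0$ be a graph with an orthonormal representation by vectors in $\mathbb K^k$, and let $c\in\mathbb R^k$ be a unit vector whose coordinates are linearly independent over $\mathbb K$. Then $G_0$ is an induced subgraph of a graph $G$ to which the representation extends, in $\mathbb R^k$, so that (1.3) defines a maximal face of $\mathrm{TH}(G)$ of codimension exactly $k$.*

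The hypothesis on $c$ excludes only a set of measure zero.

**(1.8) Corollary.** *The codimensions of maximal faces of theta bodies are exactly the positive integers other than 2. For each $k\ge3$, some theta body has uncountably many maximal faces of codimension $k$.*

In codimension three, and for handles in general position, the restriction to algebraic vectors is necessary up to an orthogonal transformation.

**(1.9) Theorem.** *Let $(u_i)$ be an orthonormal representation of $G$ in $\mathbb R^3$. Suppose that the handle $c$ is orthogonal to none of the $u_i$ and lies in the span of no two of them. If (1.3) defines a maximal face of codimension three, then all the numbers $u_i^Tu_j$ are algebraic.*

Our last result concerns faces of unrestricted codimension. A *spectrahedral shadow* is an affine image of a set $\{z\in\mathbb R^m:A(z)\succeq0\}$, where $A$ is an affine map into the real symmetric matrices.

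**(1.10) Theorem.** *A non-empty compact convex set is affinely isomorphic to a face of some theta body if and only if it is a spectrahedral shadow. The face may be taken to be exposed.*

In particular every polytope occurs as a face, with no rationality assumption, although a theta body that is itself a polytope has only 0–1 vertices.

Our main tools come from rigidity theory. Positive semidefinite stresses of maximum rank are due to Connelly [4]; Laurent and Varvitsiotis [8] treat the version for Gram matrices. The operations in Lemma (3.6) adapt the classical Henneberg, gluing, and coning constructions. Theorems (1.7) and (1.9) have an analogue in Maehara's theorem [10] on algebraic distances in rigid unit-distance graphs. Theorem (1.10) is in the spirit of the universality theorem of Billera and Sarangarajan [1] for traveling salesman polytopes.

Some questions remain. We do not know whether thirteen nodes are needed for a maximal face of codimension three, whether Theorem (1.7) holds for special handles, or whether the face in Theorem (1.10) can be made maximal.

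## 2. Faces of Codimension Two

We use the following facts from [6, Section 3]. The set $\mathrm{TH}(G)$ is compact, convex, and full-dimensional, and $0\le y\le x\in\mathrm{TH}(G)$ implies $y\in\mathrm{TH}(G)$. For $w\ge0$, three statements are equivalent:

- the inequality $w^Tx\le1$ is valid for $\mathrm{TH}(G)$;
- $w\in\mathrm{TH}(\bar G)$;
- $w_i=(c^Tu_i)^2$ for some orthonormal representation of $G$ and some handle.

Consequently, a hyperplane that supports $\mathrm{TH}(G)$ at a strictly positive point is given by an orthogonality constraint.

Applying the last equivalence to $\bar G$ and rescaling the vectors, we see that $x\in\mathrm{TH}(G)$ if and only if there are vectors $v_0$ and $v_i$ $(i\in V)$ with

$$\|v_0\|=1,\qquad v_0^Tv_i=\|v_i\|^2=x_i,\qquad v_i^Tv_j=0\quad(ij\in E).$$

We call such a system a *model* of $x$. For a clique $K$ we have $\|v_0-\sum_{i\in K}v_i\|^2=1-x(K)$, and so

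$$x(K)=1\quad\text{implies}\quad v_0=\sum_{i\in K}v_i. \tag{2.1}$$

Each constraint (1.1) defines a facet. So does each maximal clique $K$. Indeed, take the singletons of $K$ and, for each $i\notin K$, a pair formed by $i$ and a non-neighbor in $K$. These $n$ independent sets meet $K$ and have linearly independent incidence vectors.

The next lemma is a form of [6, Lemma (2.7)], proved by the tensor product argument of [9].

**(2.2) Lemma.** *Let $x\in\mathrm{TH}(G)$ satisfy (1.3) with equality. Then every model of $x$ satisfies*

$$(a^Tc)\,v_0=\sum_{i\in V}(c^Tu_i)(a^Tu_i)\,v_i\qquad\text{for all vectors } a.$$

*In particular, $c=\sum_i x_i(c^Tu_i)u_i$.*

*Proof.* The vectors $u_i\otimes v_i$ are mutually orthogonal. Hence

$$\Big\|c\otimes v_0-\sum_i(c^Tu_i)\,u_i\otimes v_i\Big\|^2=1-\sum_i(c^Tu_i)^2x_i=0.$$

This gives the first assertion. Taking inner products with $v_0$ gives the second. ∎

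**(2.3) Lemma.** *Let (1.3) define a face $F$, and let $r$ be the dimension of the span of those $u_i$ for which $c^Tu_i\ne0$. Then $F$ has codimension at least $r$. If $r\le2$, then $F$ lies in a facet.*

*Proof.* The linear map $x\mapsto\sum_i x_i(c^Tu_i)u_i$ has rank $r$ and takes the constant value $c$ on $F$. This proves the first assertion.

If $r\le2$, we may regard these $u_i$ and $c$ as vectors in a plane. There, being parallel or orthogonal is an equivalence relation. Each class splits into two sets $A,B$ of parallel vectors, one of which may be empty. For some $t\in[0,1]$, the coefficients in (1.3) equal $t$ on $A$ and $1-t$ on $B$.

In each class choose $A$ with probability $t$, and $B$ otherwise. No two chosen vectors are orthogonal, so the chosen nodes form a clique. Thus (1.3) is a convex combination of clique constraints, each of which must be tight on $F$. A maximal clique containing one of these cliques gives the required facet. ∎

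*Proof of Theorem (1.5).* Let $F$ have codimension two, and take a point in its relative interior. If this point has a zero coordinate, then $F$ lies in a facet (1.1). Otherwise a supporting hyperplane at the point is given by an orthogonality constraint. Its face contains $F$, so Lemma (2.3) again puts $F$ in a facet.

Call this facet $\Phi$. It suffices to find a second facet containing $F$. The intersection of the two then contains $F$ and has dimension at most $n-2$, so it equals $F$.

If $\Phi$ is given by $x_i=0$, then $\Phi=\mathrm{TH}(G-i)$, and Theorem (1.4) for $G-i$ supplies the second facet.

Suppose that $\Phi$ is given by $x(K)=1$, where $K$ is a maximal clique. Let $\mathcal L$ be the space of symmetric $V\times V$ matrices $Y$ with

$$Y_{ij}=0\quad(ij\in E),\qquad Y_{ii}=\sum_{j\in K}Y_{ij}\quad(i\in V).$$

By (2.1), the Gram matrix of $(v_i:i\in V)$ belongs to $\mathcal L$ for every model of a point of $\Phi$. Conversely, a non-zero positive semidefinite member of $\mathcal L$ gives such a model after scaling, with $v_0=\sum_{j\in K}v_j$.

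The space $\mathcal L$ contains $\chi\chi^T$ whenever $\chi$ is the incidence vector of an independent set meeting $K$. These vectors span $\mathbb R^V$, so $\mathcal L$ contains a positive definite matrix.

Choose $a\ne0$ with $a^Tx\ge0$ on $\Phi$ and $a^Tx=0$ on $F$. The functional $a^T\operatorname{diag}Y$ is non-negative on the positive semidefinite members of $\mathcal L$. By semidefinite duality there is a matrix $Z\succeq0$ with $\operatorname{Tr}(ZY)=a^T\operatorname{diag}Y$ on $\mathcal L$.

If $Y$ comes from a model of $x\in F$, then $ZY=0$. Since $x$ is the sum of the columns of $Y$ indexed by $K$, we get $Zx=0$. The linear span of $F$ is $a^\perp$, so $Z=\lambda aa^T$. Here $\lambda>0$, because $a^Tx$ does not vanish on $\Phi$. Replacing $a$ by $\lambda a$, we obtain

$$a^TYa=a^T\operatorname{diag}Y\qquad\text{for all } Y\in\mathcal L. \tag{2.4}$$

Taking $Y=\chi\chi^T$ shows that $a(I)\in\{0,1\}$ for every independent set $I$ meeting $K$. Hence $a_j\in\{0,1\}$ on $K$ and $a_i\in\{0,\pm1\}$ outside $K$. Taking $Y=e_ie_j^T+e_je_i^T$ shows that $a_ia_j=0$ for distinct non-adjacent $i,j\notin K$.

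Put $K_0=\{j\in K:a_j=0\}$ and $N_\pm=\{i\notin K:a_i=\pm1\}$. By the preceding paragraph $K_0\cup N_-$ is a clique. On $\Phi$ we have

$$a^Tx=\big(1-x(K_0\cup N_-)\big)+x(N_+),$$

so both terms vanish on $F$. If $N_+\ne\emptyset$, then $F$ lies in a facet (1.1). If $N_-\ne\emptyset$, a maximal clique containing $K_0\cup N_-$ gives a facet other than $\Phi$. If both sets are empty, then $a^Tx=x(K\setminus K_0)$, and again $F$ lies in a facet (1.1). ∎

## 3. Stresses and Flexes

A *configuration* consists of a graph $G$, an orthonormal representation $(u_i)$ spanning $\mathbb R^k$ with $k\ge3$, and a handle $c$ orthogonal to no $u_i$. The signs of the $u_i$ are immaterial, and in this section we take $c^Tu_i>0$. Put

$$w_i=(c^Tu_i)^2,\qquad F=\{x\in\mathrm{TH}(G):w^Tx=1\}.$$

We write $i\perp j$ if $i$ and $j$ are distinct and non-adjacent. Define $p_i\in c^\perp$ by $u_i=\sqrt{w_i}\,(c+p_i)$. Then

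$$1+\|p_i\|^2=1/w_i,\qquad p_i^Tp_j=-1\quad(i\perp j). \tag{3.1}$$

A *stress* is a symmetric $V\times V$ matrix $\Omega$ with $\Omega_{ij}=0$ for $ij\in E$ and $\sum_j\Omega_{ij}p_j=0$ for all $i$. We put $d(\Omega)_i=\Omega_{ii}/w_i^2$. Every stress annihilates the $(k-1)$-dimensional space

$$\Lambda=\{(b^Tp_i)_{i\in V}:b\in c^\perp\},$$

and so has rank at most $n-k+1$.

**(3.2) Lemma.** *The positive semidefinite stresses with entry sum 1 are exactly the Gram matrices $\Omega$ of the systems $(w_iv_i:i\in V)$ coming from models of points $x\in F$, and then $x=d(\Omega)$. Every non-zero positive semidefinite stress has positive entry sum.*

*Proof.* For a model of $x\in F$, Lemma (2.2) gives $v_0=\sum_iw_iv_i$, and $\sum_i(a^Tp_i)w_iv_i=0$ for $a\in c^\perp$. So the Gram matrix is a stress with entry sum 1, and $d(\Omega)=x$.

Conversely, let $\Omega$ be a stress. Multiplying its $i$th equation by $p_i^T$ and using (3.1), we get

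$$\sum_j\Omega_{ij}=\Omega_{ii}/w_i.$$

This proves the last assertion. If $\Omega$ has entry sum 1 and is the Gram matrix of vectors $y_i$, it also shows that $v_0=\sum_iy_i$ and $v_i=y_i/w_i$ form a model of $d(\Omega)$, and that $w^Td(\Omega)=1$. ∎

A *flex* is a family of vectors $f_i\in u_i^\perp$ with

$$f_i^Tu_j+u_i^Tf_j=0\qquad(i\perp j).$$

It is *trivial* if $f_i=Su_i$ for all $i$, with $S$ a skew-symmetric matrix. Put $\delta(f)_i=(c^Tu_i)(c^Tf_i)$. As $S$ varies, $Sc$ ranges over $c^\perp$. So the vectors $\delta(f)$ of trivial flexes form a space of dimension $k-1$.

**(3.3) Lemma.** *A vector $\mu\in\mathbb R^V$ is orthogonal to $d(\Omega)$ for all stresses $\Omega$ if and only if $\mu=\delta(f)$ for some flex $f$.*

*Proof.* The functional $\mu^Td(\Omega)$ vanishes on all stresses if and only if it is a linear combination of their defining equations. Comparing coefficients, this means that there are $q_i\in c^\perp$ with

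$$\mu_i=w_i^2\,q_i^Tp_i,\qquad q_i^Tp_j+q_j^Tp_i=0\quad(i\perp j).$$

The substitution $q_i=\big((c^Tf_i)(c+p_i)-f_i\big)/\sqrt{w_i}$ is a bijection from $u_i^\perp$ to $c^\perp$. Using $q_i^Tp_j=q_i^T(c+p_j)$, we find that $w_i^2q_i^Tp_i=\delta(f)_i$, and that $q_i^Tp_j=-f_i^Tu_j/\sqrt{w_iw_j}$ for $i\perp j$. ∎

We need three properties of a configuration.

- It is *rigid* if every flex is trivial.
- It is *taut* if it has a positive semidefinite stress of rank $n-k+1$, and every flex with $\delta(f)=0$ is trivial. The matrix $S$ of such a flex satisfies $Sc=0$.
- It is *irreducible* if the only symmetric matrices $Q$ with $u_i^TQu_j=0$ for all $i\perp j$ are the multiples of the identity.

**(3.4) Lemma.** *For a taut irreducible configuration, there is a strictly positive point $x\in F$ such that $w$ is the only $w'\in\mathrm{TH}(\bar G)$ with $x^Tw'=1$.*

*Proof.* Take a positive semidefinite stress $\Omega$ with kernel $\Lambda$ and entry sum 1. Let $x$ and its model be given by Lemma (3.2).

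If $x_i=0$, then $e_i\in\ker\Omega=\Lambda$. So some $b\ne0$ is orthogonal to all $u_j$ with $j\ne i$, and $Q=bb^T$ contradicts irreducibility. Hence $x$ is strictly positive.

The $n+1$ vectors of the model span a space of dimension $n-k+1$. Their linear relations therefore form a space of dimension $k$, and Lemma (2.2) lists all of them.

Now let $w'\in\mathrm{TH}(\bar G)$ satisfy $x^Tw'=1$, and write $w_i'=(c'^Tu_i')^2$ for an orthonormal representation $(u_i')$ of $G$. The relations that Lemma (2.2) gives for $(u_i')$ and $c'$ are among those just listed. So there is a linear map $L$ with

$$Lc=c',\qquad (c^Tu_i)\,Lu_i=(c'^Tu_i')\,u_i'\quad(i\in V).$$

Irreducibility makes $L^TL$ a multiple of the identity, and $\|Lc\|=1$ gives $L^TL=I$. Taking squared norms, we get $w=w'$. ∎

**(3.5) Theorem.** *If a configuration is taut, irreducible, and rigid, then $F$ is a maximal face of codimension $k$, and it lies in only one supporting hyperplane.*

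*Proof.* Let $\Omega_0$ be a positive semidefinite stress with kernel $\Lambda$. For any stress $\Omega$, the matrix $\Omega_0+\varepsilon\Omega$ is positive semidefinite when $\varepsilon$ is small. By Lemma (3.2), the linear span of $F$ therefore consists of all the vectors $d(\Omega)$. By Lemma (3.3) and rigidity, this span has dimension $n-k+1$. Since $w^Tx=1$ on $F$, we get $\dim F=n-k$.

A supporting hyperplane containing $F$ contains the positive point of Lemma (3.4). It is thus given by some $w'\in\mathrm{TH}(\bar G)$, and $w'=w$. Every proper face lies in a supporting hyperplane, so $F$ is maximal. ∎

We next give rules for building taut configurations. A finite set of lines through the origin is regarded as a graph with an orthonormal representation, two lines being adjacent unless they are orthogonal.

An *extension step* adds to a configuration a node $m$ that is non-adjacent to some $k-1$ old nodes with linearly independent vectors. Its other adjacencies are arbitrary, provided that the result is a configuration with the same handle.

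**(3.6) Lemma.**

(a) *After an extension step, a flex with $f_i=Su_i$ on the old nodes, $S$ skew-symmetric, also has $f_m=Su_m$. Extension steps preserve rigidity, and they preserve tautness.*

(b) *Let $U'$ and $U''$ be sets of lines in $\mathbb R^k$, both taut for the handle $c$. If $U'\cap U''$ and $c$ together span $\mathbb R^k$, then $U'\cup U''$ is taut.*

(c) *Let $U$ be a set of lines in $\mathbb R^k$, taut for the handle $c'$. Let $e$ be a unit vector orthogonal to $\mathbb R^k$. Then $U\cup\{\mathbb Re\}$ is taut in $\mathbb R^{k+1}$ for every handle $c=\alpha c'+\beta e$ with $\alpha\beta\ne0$.*

*Proof.* (a) The vector $f_m-Su_m$ is orthogonal to $u_m$ and to the $k-1$ old vectors, so it is zero. This settles rigidity and the condition on flexes in the definition of tautness.

Suppose that the old configuration is taut. A new flex with $\delta(f)_i=0$ on all old nodes is given by a matrix $S$ with $Sc=0$, so it also has $\delta(f)_m=0$. By Lemma (3.3), some new stress $\Omega$ therefore has $\Omega_{mm}=1$.

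Let $\Omega_0$ be an old positive semidefinite stress of maximum rank, padded with zeros. Both matrices define quadratic forms modulo the new space $\Lambda$. On this quotient, the kernel of $\Omega_0$ is spanned by $e_m$, where $\Omega$ is positive. So $\Omega_0+\varepsilon\Omega$ is positive definite on the quotient for small $\varepsilon>0$.

(b) Pad the two positive semidefinite stresses with zeros and add them. A vector in the kernel of the sum has the form $(b'^Tp_i)$ on $U'$ and $(b''^Tp_i)$ on $U''$. The common $p_i$ span $c^\perp$, so $b'=b''$.

Similarly, a flex with $\delta(f)=0$ is given by matrices $S'$ on $U'$ and $S''$ on $U''$. They agree on $c$ and on the common lines, so $S'=S''$.

(c) Let $n=|U|$, and take a point of the old face with a model spanning a space of dimension $n-k+1$. The new node is isolated; give it the value 1 and the vector $v_0$. The new orthogonality constraint is tight, since $\alpha^2+\beta^2=1$. Lemma (3.2) gives a positive semidefinite stress of the required rank $(n+1)-(k+1)+1$.

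Let $f$ be a flex with $\delta(f)=0$. Its vector $f_e$ at the new node is orthogonal to $e$ and $c$, so there is a skew-symmetric $S$ with $Sc=0$ and $Se=f_e$. After subtracting this trivial flex we have $f_e=0$. The other $f_i$ are then orthogonal to $e$, and hence to $c'$. They form a trivial flex of $U$, whose matrix we extend by zero on $e$. ∎

Our constructions start from pentagons.

**(3.7) Lemma.** *Let $u_1,\dots,u_5$ and $c$ be unit vectors in $\mathbb R^3$ such that, with indices modulo 5,*

$$u_i^Tu_{i+1}=0,\qquad c^Tu_i>0,\qquad\det(c,u_i,u_{i+1})>0.$$

*Then the five lines $\mathbb Ru_i$ are taut for $c$.*

*Proof.* Write $[i,j]=\det(c,p_i,p_j)$. By (3.1) and the hypothesis, the oriented angle from $p_i$ to $p_{i+1}$ lies strictly between $\pi/2$ and $\pi$. Hence $[i,i+1]>0$ and $[i,i+2]<0$.

Any three of the points satisfy $[j,l]p_i+[l,i]p_j+[i,j]p_l=0$. Let $\lambda,\lambda',\lambda''\in\mathbb R^5$ be the coefficient vectors of these relations for the triples $(1,2,3)$, $(4,5,1)$, and $(1,3,4)$. They are linearly independent. The first two are positive on their triples, while $\lambda''_1>0$ and $\lambda''_3,\lambda''_4<0$. So for suitable $\alpha,\beta>0$ the matrix

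$$\alpha\lambda\lambda^T+\beta\lambda'\lambda'^T+\lambda''\lambda''^T$$

vanishes in positions $13$ and $14$. It also vanishes in positions $24$, $25$, and $35$. It is thus a positive semidefinite stress of rank three.

A flex with $\delta(f)=0$ has the form $f_i=\tau_i\,c\times u_i$. Its equations give $(\tau_i-\tau_{i+1})\det(c,u_i,u_{i+1})=0$. So all $\tau_i$ are equal, and the flex is trivial. ∎

For $1\le b\le2$, let $P_b$ be the pentagon of lines spanned by

$$(1,0,0),\quad(0,1,0),\quad(1,0,1),\quad(1,b,-1),\quad(0,1,b).$$

Up to positive factors, the five determinants in Lemma (3.7) are

$$c_3,\qquad c_1-c_3,\qquad -bc_1+2c_2+bc_3,\qquad (b^2+1)c_1-bc_2+c_3,\qquad bc_2-c_3.$$

Hence $P_b$ is taut for all handles near $\frac13(2,2,1)$. Moreover, $P_1$ is taut whenever

$$0<c_3<\min(c_1,c_2),\qquad\max(c_1,c_2)\le2\min(c_1,c_2). \tag{3.8}$$

The pentagon $P_1$ is also irreducible. The three orthogonal pairs involving a coordinate axis make $Q$ diagonal, and the other two make its diagonal entries equal.

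## 4. Faces of Codimension Three and More

Fix $k\ge3$ and a finite extension $\mathbb K\subset\mathbb R$ of $\mathbb Q$. A *$\mathbb K$-line* is a line spanned by a vector in $\mathbb K^k$; we name lines by spanning vectors. The following lemma is a first-order counterpart of Uhlhorn's theorem [13] on maps preserving orthogonality.

**(4.1) Lemma.** *Every finite set $U_*$ of $\mathbb K$-lines lies in a finite set $Z$ of $\mathbb K$-lines such that each flex of $Z$ is trivial on $U_*$.*

*Proof.* Triviality on $U_*$ is expressed by finitely many linear equations. A linear equation implied by an infinite homogeneous linear system, each equation having finitely many terms, is a combination of finitely many equations of the system. So it suffices to prove that every flex of the set of all $\mathbb K$-lines is trivial.

Write $f(\lambda u_i)=\lambda f_i$. The flex equations are unchanged if a multiple of $u$ is added to $f(u)$, and we use $\equiv$ for equality up to such a multiple. The matrix with columns $f(e_1),\dots,f(e_k)$ is skew-symmetric. Subtracting its flex, we may assume that all $f(e_i)=0$. Then $f(u)$ vanishes in every coordinate in which $u$ does.

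For $i\ne j$, define $g_{ij}:\mathbb K\to\mathbb R$ by $f(e_i+se_j)\equiv g_{ij}(s)e_j$. For distinct $i,j,l$, write $f(e_i+se_j+te_l)\equiv\alpha e_j+\beta e_l$. Orthogonality to $e_j-se_i$ gives $\alpha=-g_{ji}(-s)$. This does not depend on $t$, so $\alpha=g_{ij}(s)$. Treating $\beta$ in the same way, we obtain

$$f(e_i+se_j+te_l)\equiv g_{ij}(s)e_j+g_{il}(t)e_l. \tag{4.2}$$

Put $g=g_{ij}$ and $h=g_{il}$. The flex equation for two vectors of this form is

$$s'g(s)+sg(s')+t'h(t)+th(t')=0\qquad\text{whenever } ss'+tt'=-1. \tag{4.3}$$

Thus $s'g(s)+sg(s')$ depends only on $ss'$, and so equals $g(ss')+ss'g(1)$. It follows that $D(s)=g(s)-sg(1)$ satisfies the product rule $D(ss')=s'D(s)+sD(s')$. So does $D'(t)=h(t)-th(1)$. Both functions therefore vanish at $0,\pm1$ and are odd.

Taking $s'=t'=1$ in (4.3) gives

$$D(s)+2sg(1)+D'(t)+2th(1)=0\qquad\text{whenever } s+t=-1.$$

The cases $t=0$ and $s=0$ show that $g(1)=h(1)=0$. Hence $D(s)=D'(s+1)$ and $D'(t)=D(t+1)$, so $D(s+2)=D(s)$. In particular $D(2)=0$, and then

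$$2D(s+1)=D(2s+2)=D(2s)=2D(s).$$

For $t\ne0$, the product rule now gives

$$D(s+t)=tD(s/t+1)+(s/t+1)D(t)=D(s)+D(t).$$

So $D$ is a derivation, and it vanishes on $\mathbb Q$. If $\varphi$ is the minimal polynomial of $s\in\mathbb K$, then $\varphi'(s)D(s)=0$, whence $D(s)=0$.

We have shown that every $g_{ij}$ is zero, so $f$ vanishes on all vectors with at most two non-zero coordinates. Finally, a vector $z\in\mathbb K^k$ with $z_i\ne0$ is orthogonal to the $k-1$ independent vectors

$$z_je_i-z_ie_j\qquad(j\ne i). \tag{4.4}$$

Hence $f(z)=0$ as well. ∎

*Proof of Theorem (1.6).* The handle satisfies (3.8) and is orthogonal to none of the thirteen lines. Start from $P_1$ and add the remaining lines in the order

$$(0,0,1),\ (1,0,-1),\ (0,1,-1),\ (1,-1,0),\ (1,1,0),\ (1,1,1),\ (1,-1,1),\ (-1,1,1).$$

Each is orthogonal to two earlier lines. By Lemma (3.6)(a) the configuration is taut. It is irreducible because it contains $P_1$.

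Let $f$ be a flex, and assume as before that all $f(e_i)=0$. For $s,t\in\{0,\pm1\}$, the derivation of (4.2) uses only our thirteen lines. The orthogonal pair $e_i\pm e_j$ gives $g_{ij}(1)=g_{ij}(-1)$; call this value $\gamma_{ij}$. For $s,t=\pm1$, the orthogonal pair $(1,s,t)$, $(0,1,-st)$ gives

$$\gamma_{12}-st\,\gamma_{13}+t\,\gamma_{23}=0.$$

These four equations force $\gamma_{12}=\gamma_{13}=\gamma_{23}=0$, so $f=0$. The configuration is rigid, and Theorem (3.5) applies. ∎

In the general construction, lines added for tautness must not destroy rigidity, and conversely. We arrange this by generating every line from one finite set fixed in advance.

*Proof of Theorem (1.7).* (I) Choose $\theta\in[1,2]$ with $\mathbb K=\mathbb Q(\theta)$. By Lemma (3.6)(b), the set $P_1\cup P_\theta$ is taut for all handles near $\frac13(2,2,1)$.

Every $\mathbb K$-line of $\mathbb R^3$ can be obtained from this set by repeated cross products. To see this, view lines as points of the projective plane. The closure under cross products contains $e_1,e_2,e_3$, and $(1,1,-1)$. It is closed under intersecting joins, since the intersection of the joins $ab$ and $a'b'$ is $(a\times b)\times(a'\times b')$. By von Staudt's constructions of the field operations, such a set is the projective plane over a subfield of $\mathbb R$. It contains $(0,1,\theta)$, so the subfield is $\mathbb K$.

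For a set $T$ of coordinates, let $c_T$ be the normalized projection of $c$ to $\mathbb R^T$. By hypothesis, $c_T$ is orthogonal to no $\mathbb K$-line in $\mathbb R^T$. Rational rotations are dense in $SO(3)$. So for each triple $T$ there is a rationally rotated copy $U_T\subset\mathbb R^T$ of $P_1\cup P_\theta$ that is taut for $c_T$. This copy still generates all $\mathbb K$-lines of $\mathbb R^T$. Put

$$U_*=\{e_1,\dots,e_k\}\cup\bigcup_TU_T.$$

(II) Let $Z\supseteq U_*$ be given by Lemma (4.1). Enlarge $Z$ to contain all lines $e_i\pm e_j$ and, for each node of $G_0$, some $k-1$ independent $\mathbb K$-lines orthogonal to its vector. For each line in $Z$ choose $k-1$ lines as in (4.4), and let $Z'$ be the set of all lines so chosen.

For each triple $T$, use extension steps in $\mathbb R^T$ to enlarge $U_T$ until it contains the three coordinate axes and all lines of $Z'$ in $\mathbb R^T$. Then add the other axes one at a time by Lemma (3.6)(c). This gives a set of lines in $\mathbb R^k$ that is taut for $c$.

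All these sets contain the coordinate axes, so their union is taut by Lemma (3.6)(b). It contains $Z'$, so the missing lines of $Z$ can be added by extension steps. We obtain a finite taut set $U\supseteq Z$ of $\mathbb K$-lines.

(III) The set $U$ is irreducible, since it contains all $e_i$ and $e_i\pm e_j$. It is also rigid. A flex of $U$ restricts to a flex of $Z$, so it agrees with a trivial flex on $U_*$. Every other line of $U$ is orthogonal to $k-1$ independent lines that belong to $U_*$ or were constructed before it. (For a step inside $\mathbb R^T$, count the axes outside $T$ as well.) By Lemma (3.6)(a), the two flexes agree throughout $U$.

Finally, add the nodes of $G_0$ one at a time as new nodes, keeping their vectors and their mutual adjacencies. Make each non-adjacent to its $k-1$ chosen lines in $Z$ and adjacent to the rest of $U$. These are extension steps. The resulting configuration is taut, irreducible, and rigid, and Theorem (3.5) completes the proof. ∎

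*Proof of Corollary (1.8).* Facets have codimension one, and Theorem (1.5) excludes two. For $k\ge3$, apply Theorem (1.7) with $\mathbb K=\mathbb Q$ and a single node represented by $e_1$.

The construction can produce only countably many graphs and systems of lines, so one of them serves for uncountably many handles. The coefficients of (1.3) at the lines $e_i$ and $e_i+e_j$ determine the handle up to sign. Each of the faces lies in only one supporting hyperplane, so uncountably many of them are distinct. ∎

*Proof of Theorem (1.9).* The face $F$ lies in no facet. By Lemma (2.3) the $u_i$ span $\mathbb R^3$, so we have a configuration. Also $F$ contains a strictly positive point, so some stress has positive diagonal. Since $p_i\ne0$, every node has a non-neighbor. By hypothesis, $c,u_i,u_j$ form a basis whenever $i\perp j$.

The linear span of $F$ has dimension $n-2$. By Lemmas (3.2) and (3.3), it is orthogonal to every vector $\delta(f)$. The trivial flexes already give a two-dimensional space of these vectors. Hence every flex differs from a trivial one by a flex with $\delta(f)=0$.

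We claim that $\bar G$ is connected. Otherwise, take a skew-symmetric $S$ with $Sc\ne0$, and put $f_i=Su_i$ on one component and $f_i=0$ elsewhere. This is a flex, so some skew-symmetric $S'$ satisfies $c^T(f_i-S'u_i)=0$ for all $i$. The vectors of each component span $\mathbb R^3$ together with $c$. Hence $S'c=0$ and $(S-S')c=0$, a contradiction.

A flex with $\delta(f)=0$ has the form $f_i=\tau_i\,c\times u_i$, where $\tau_i=\tau_j$ for $i\perp j$. By connectivity it is trivial. Thus the configuration is rigid.

Rotate it so that some pair $i\perp j$ has $u_i=e_1$ and $u_j=e_2$. Together with the conditions of unit length and orthogonality, these equations form a polynomial system over $\mathbb Q$. By rigidity, its Jacobian has full column rank at our solution. The solution is therefore isolated among the complex solutions, and so its coordinates are algebraic. ∎

## 5. The Shape of a Face

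The description by models shows that $\mathrm{TH}(G)$ is a spectrahedral shadow. A face is the intersection of $\mathrm{TH}(G)$ with the affine hull of that face, so it is a compact spectrahedral shadow too. For the converse we use three lemmas. The first is probably folklore.

**(5.1) Lemma.** *A compact spectrahedral shadow $C$ with more than one point has a representation $C=\pi(\{z\in\mathbb R^m:A(z)\succeq0\})$, with $\pi$ affine, in which the feasible set is bounded.*

*Proof.* Choose a representation with the order of $A$ minimum, and subject to this with $m$ minimum. Some $A(z)$ is positive definite. Otherwise the feasible matrices would have a common non-zero kernel vector, and we could lower the order by restricting $z$ to an affine subspace.

Suppose that the feasible set is unbounded. It then contains a ray, say with direction $y$. The matrix $R=A(y)-A(0)$ is positive semidefinite, and $\pi$ is constant in direction $y$ because $C$ is bounded. If $R=0$, we can lower $m$.

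If $R\ne0$, replace $A(z)$ by its restriction, as a quadratic form, to $\ker R$. Whenever this restriction is positive definite, $A(z+ty)\succeq0$ for large $t$, so $\pi(z)\in C$. Such points $z$ are dense in the new feasible set, and $C$ is closed. So the image is still $C$, contrary to minimality. ∎

A *vector system* consists of finitely many unknown unit vectors $z_a$, in a space of unrestricted dimension. The inner products of certain pairs are prescribed real numbers, and certain pairs are *marked*. Its *output* is the set of all vectors of marked inner products attained by solutions.

**(5.2) Lemma.** *Every compact spectrahedral shadow $C$ with more than one point is affinely isomorphic to the output of a vector system.*

*Proof.* Take a representation as in Lemma (5.1), of order $N$. The map $A$ is injective, since the feasible set is bounded. Scale it so that $A(z)\preceq I$ on the feasible set, and put $Y=I-A(z)$. Then $z$ is feasible if and only if the operator norm of $Y$ is at most 1. Up to translation, $C$ is therefore a linear image of the set of $N\times N$ matrices $Y$ that satisfy $\|Y\|\le1$ and certain linear equations.

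We make all the linear functionals involved have rank one, by a standard device of operator theory. For a matrix $M$ on $\mathbb R^N\otimes\mathbb R^N$, the equations

$$(e_i\otimes e_r)^TM(e_j\otimes e_s)=0,\qquad\big((e_i+e_j)\otimes e_r\big)^TM\big((e_i-e_j)\otimes e_s\big)=0,$$

for all $i\ne j$ and all $r,s$, say that $M=I\otimes Y$ for some $Y$. In that case $\|M\|=\|Y\|$, and for any matrix $B$,

$$\sum_{r,s}B_{rs}Y_{rs}=\Big(\sum_re_r\otimes e_r\Big)^TM\Big(\sum_re_r\otimes B^Te_r\Big).$$

So $C$ is affinely isomorphic to the set of joint values of certain expressions $a^TMb$, where $\|M\|\le1$ and other such expressions are prescribed. We may take all $a$ and $b$ to be unit vectors. Let $\mathcal A$ and $\mathcal B$ be the sets of vectors occurring on the left and on the right, each enlarged by the standard basis.

Introduce unknown vectors $z_a$ $(a\in\mathcal A)$ and $z_b'$ $(b\in\mathcal B)$, and prescribe that these two families have the Gram matrices of $\mathcal A$ and $\mathcal B$, respectively. Then $z_a=Wa$ and $z_b'=W'b$ for isometries $W,W'$. Hence $z_a^Tz_b'=a^TMb$, where $M=W^TW'$ ranges over all matrices of norm at most 1. It remains to prescribe and mark the appropriate mixed pairs. ∎

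Real constants are supplied by the curved boundary of the theta body of the pentagon.

**(5.3) Lemma.** *For every $t\in[\frac14,\frac12]$, the body $\mathrm{TH}(C_5)$ has an exposed point with first coordinate $t$.*

*Proof.* Let $s=\sqrt{(1-t)/5}$ and $c=(\sqrt t,2s,s)$. This handle satisfies (3.8), so $P_1$ is taut and irreducible. The complement of its graph is $C_5$. By Lemma (3.4), the vector $w$ is an exposed point of $\mathrm{TH}(C_5)$, and $w_1=t$. ∎

*Proof of Theorem (1.10).* A single point is realized by the face $\{0\}$. By Lemma (5.2), it remains to realize the output of a solvable vector system. We begin with a graph of the kind used by Fiorini et al. [5] to pass from correlation polytopes to vertex packing.

For each unknown $z_a$, take a clique of two nodes $a^+,a^-$. For each prescribed or marked pair $ab$, take a clique of four nodes $ab^{\sigma\tau}$, where $\sigma,\tau\in\{+,-\}$. Join $ab^{\sigma\tau}$ to $a^{-\sigma}$ and to $b^{-\tau}$. Call this graph $H$.

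Let $X$ be the set of points of $\mathrm{TH}(H)$ at which these cliques of two and four nodes are tight and all nodes $a^+$ have value $\frac12$. We claim that $X$ consists exactly of the points

$$x(a^\sigma)=\tfrac12,\qquad x(ab^{\sigma\tau})=\tfrac14\big(1+\sigma\tau\,z_a^Tz_b\big), \tag{5.4}$$

where the $z_a$ are arbitrary unit vectors.

Take a model of $x\in X$, and for a pair $ab$ put $y^\sigma=v(ab^{\sigma+})+v(ab^{\sigma-})$. By (2.1), $y^++y^-=v_0=v(a^+)+v(a^-)$. Therefore

$$\|v(a^+)-y^+\|^2=\big(v(a^+)-y^+\big)^T\big(y^--v(a^-)\big)=0,$$

since all four products vanish by adjacency. So $v(a^\sigma)=y^\sigma$, and the corresponding identity holds for $b$. The vectors $z_a=v(a^+)-v(a^-)$ have length 1 and satisfy

$$z_a^Tz_b=\sum_{\sigma,\tau}\sigma\tau\,x(ab^{\sigma\tau}).$$

The four values $x(ab^{\sigma\tau})$ have row and column sums $\frac12$, so (5.4) follows.

Conversely, let unit vectors $z_a$ be given. Take orthonormal vectors $v_0$ and $h_{ab}$ orthogonal to all of them. For each pair put $\rho=z_a^Tz_b$ and $z_{ab}=\rho v_0+\sqrt{1-\rho^2}\,h_{ab}$, and define

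$$v(a^\sigma)=\tfrac12(v_0+\sigma z_a),\qquad v(ab^{\sigma\tau})=\tfrac14(v_0+\sigma z_a+\tau z_b+\sigma\tau z_{ab}).$$

The vectors $v_0,z_a,z_b,z_{ab}$ have the same Gram matrix as the random variables $1,\xi,\eta,\xi\eta$, where $\xi,\eta$ are unbiased signs with correlation $\rho$. The vectors just defined correspond to indicators of events, and adjacent nodes correspond to disjoint events. So they form a model of (5.4). This proves the claim.

By (5.4), prescribing $z_a^Tz_b=\rho$ amounts to fixing one of the four nodes of $ab$ at the value $(1+|\rho|)/4\in[\frac14,\frac12]$. Let $X'\subseteq X$ be obtained by fixing all these values. On $X'$, the coordinates and the marked inner products are affine functions of each other. Thus $X'$ is affinely isomorphic to the output.

To turn $X'$ into a face, attach a new pentagon at each node whose value was fixed, including the nodes $a^+$. Identify that node with the first node of its pentagon, and call the resulting graph $G$. A point belongs to $\mathrm{TH}(G)$ if and only if its restrictions belong to $\mathrm{TH}(H)$ and to the theta bodies of the pentagons. Indeed, two models can be joined along $v_0$ and the vector of a shared node, because these pairs have the same Gram matrix.

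On each pentagon take an inequality exposing a point with the required first coordinate, as provided by Lemma (5.3). Add these inequalities and the constraints of the chosen cliques of $H$. The sum defines an exposed face of $\mathrm{TH}(G)$. On this face the new coordinates are constant, and the old ones range over exactly $X'$. ∎

## References

1. L. J. Billera and A. Sarangarajan, All 0–1 polytopes are traveling salesman polytopes, *Combinatorica* **16** (1996), 175–188.
2. M. K. de Carli Silva and L. Tunçel, Vertices of spectrahedra arising from the elliptope, the theta body, and their relatives, *SIAM J. Optim.* **25** (2015), 295–316.
3. M. K. de Carli Silva and L. Tunçel, An axiomatic duality framework for the theta body and related convex corners, *Math. Programming* **162** (2017), 283–323.
4. R. Connelly, Rigidity and energy, *Invent. Math.* **66** (1982), 11–33.
5. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* **62** (2015), Article 17.
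6. M. Grötschel, L. Lovász, and A. Schrijver, Relaxations of vertex packing, *J. Combin. Theory Ser. B* **40** (1986), 330–343.
7. M. Laurent and S. Poljak, On the facial structure of the set of correlation matrices, *SIAM J. Matrix Anal. Appl.* **17** (1996), 530–547.
8. M. Laurent and A. Varvitsiotis, Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property, *Linear Algebra Appl.* **452** (2014), 292–317.
9. L. Lovász, On the Shannon capacity of a graph, *IEEE Trans. Inform. Theory* **25** (1979), 1–7.
10. H. Maehara, Distances in a rigid unit-distance graph in the plane, *Discrete Appl. Math.* **31** (1991), 193–200.
11. F. B. Shepherd, The theta body and imperfection, *in* "Perfect Graphs" (J. L. Ramírez Alfonsín and B. A. Reed, Eds.), Wiley, Chichester, 2001.
12. D. Stahlke, Weighted theta functions for non-commutative graphs, arXiv:2101.00162, 2021.
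13. U. Uhlhorn, Representation of symmetry transformations in quantum mechanics, *Ark. Fys.* **23** (1963), 307–340.
14. S. Yu and C. H. Oh, State-independent proof of Kochen–Specker theorem with 13 rays, *Phys. Rev. Lett.* **108** (2012), 030402.
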